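# A SHARP LOWER BOUND FOR RANDOMIZED PROJECTED HESSIAN METHODS FOR SYSTEMS OF EQUATIONS AND NONLINEAR INEQUALITIES

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** A projected Hessian method solves a system of equalities and inequalities by minimizing a sequence of quadratic models on the null space of the equalities. We determine, up to a constant factor, how many such solves are needed for an explicit family of convex systems. The unknown is a symmetric matrix of order $n\ge p^{C_0}$, where $C_0$ is an absolute constant. The equalities are linear, the $p$ inequalities constrain the elementary symmetric functions of the eigenvalues, and there is a solution with a constant relative margin. A classical interior-point method needs at most $30\sqrt p$ solves. We prove that every method that accesses the equalities only through such solves needs more than $\sqrt p/15-2$ of them in the worst case. The method may be randomized, may use arbitrary positive definite Hessians, and may compute without limit on exact answers.

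2020 Mathematics Subject Classification. Primary 90C60, 90C51, 65K05.

## 1. Introduction

Many algorithms for the system

$$F(x)=0,\qquad G(x)\le 0,\qquad G=(g_1,\dots,g_p)^T, \tag{1.1}$$

impose the equalities on the step and use the inequalities to build a quadratic model. In the algorithm of El-Alem, Abdel-Aziz, and El-Bakry [6], the model Hessian is $\nabla G\,W\nabla G^T$, where $W$ indicates the violated or binding inequalities. This Hessian is then projected on the null space of $\nabla F^T$. They prove global convergence, and they observe that inequalities make the problem harder.

In this paper, we ask how much harder. If $F$ is linear and there are no inequalities, one projection solves (1.1). How many projected Hessian systems must be solved when there are $p$ inequalities and the models are chosen in the best possible way?

If the inequalities have a self-concordant barrier with parameter $p$, the theory of Nesterov and Nemirovskii [13] gives $O(\sqrt p)$ solves at constant relative accuracy. We prove that this order cannot be improved, even by randomization, for one explicit family of $p$ polynomial inequalities in polynomially many variables (Theorem 3.6). The inequalities are completely known to the method. Only the linear equalities are accessed through the solves.

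Earlier lower bounds for interior-point methods concern particular algorithms, or trajectories near a central path; see Todd and Ye [16], Deza, Nematollahi, and Terlaky [5], and Allamigeon et al. [2]. They do not exclude other uses of the same linear solver. Randomized uses matter in particular, since Lee and Sidford [10] use them to reduce the number of solves for linear programs of low rank. Lower bounds for randomized methods are known for subgradient queries [18] and matrix-vector products [4, 15]. The bounds of [1] for proximal oracles concern zero-respecting methods. We know of no earlier sharp bound for randomized methods with arbitrary projected Hessians.

Our proof hides a chain of low-rank matrices in a Gaussian subspace. Chains that must be discovered one link at a time go back to Nemirovski and Yudin [11]. Hiding a rank-one matrix in Gaussian noise and bounding a truncated likelihood ratio is related to the approach of [15]. The new difficulty is that an answer involves the inverse of a projected Hessian, which may be arbitrarily ill conditioned. We show that a certain combination of the step and its residual nevertheless has a nearly Gaussian density, whatever the Hessian is (Lemma 3.2).

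The following notation is used throughout. The space $\mathbb S$ of real symmetric $n\times n$ matrices has the inner product $\langle X,Y\rangle=\operatorname{tr}XY$. Euclidean and Frobenius norms are written $|\cdot|$, and the spectral norm is $\|\cdot\|$. The $k$th elementary symmetric function of the eigenvalues is $e_k$. The orthogonal projector on a subspace $V$ is $P_V$, and $\varphi$ is the standard Gaussian density. The letters $C,c$ denote positive absolute constants.

## 2. Algorithmic framework

Let $2\le p\le n$, and let $\mathcal L$ be a subspace of $\mathbb S$. We consider the system

$$F(X)=P_{\mathcal L^\perp}X=0,\qquad G(X)=\bigl(1-e_1(X),\,-e_2(X),\dots,-e_p(X)\bigr)^T\le0. \tag{2.1}$$

The set $\Gamma=\{X: e_1(X)\ge0,\dots,e_p(X)\ge 0\}$ is the Gårding cone. It is a closed convex cone containing the positive semidefinite matrices, and $-\log e_p$ is a self-concordant barrier for it with parameter $p$ [7, 8, 14]. We consider only systems with a well-centered solution.

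**(A1)** There is $X_\star\in\mathcal L$ with $\operatorname{tr}X_\star=n$ and $X_\star-\frac12I\in\Gamma$.

The methods that we study have the following form.

**ALGORITHM 2.1**

STEP 0 (initialization). Given $n$ and $p$, draw a random seed. Set $j=1$.

STEP 1 (choose a model). Choose a positive definite operator $H_j$ on $\mathbb S$ and $c_j\in\mathbb S$.

STEP 2 (solve). Receive the minimizer of $\frac12\langle y,H_jy\rangle-\langle c_j,y\rangle$ over $y\in\mathcal L$.

STEP 3. Either stop and output a matrix, or increase $j$ and go to Step 1.

All choices are arbitrary measurable functions of the seed and the earlier answers. We call $(H_j,c_j)$ a *query*. If $y$ is its answer, then the *residual* $c_j-H_jy$ belongs to $\mathcal L^\perp$.

An evaluation of $F$ costs one solve, with $H_j=I$. So does a Newton step for any strictly convex quadratic model of a barrier or penalty function. The same holds for each system with Hessian $\nabla G\,W\nabla G^T+\nu I$, $\nu>0$, that arises in computing the trust-region step of [6].

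## 3. Complexity analysis

The lower bound is empty for $p<900$, so let $p\ge900$ until Theorem 3.7. Let $E\subset\mathbb S$ be the space of traceless matrices, and put

$$N=\dim E,\quad T=\lfloor\sqrt p/5\rfloor,\quad d=\lfloor N/p^4\rfloor,\quad \eta=n^{-20},\quad \Theta=n^{1/10},\quad \ell=p\log n .$$

We write $a\lesssim b$, or $a=\tilde O(b)$, if $|a|\le\ell^Cb$. An event is *negligible* if its probability is at most $n^Ce^{-c\ell^2}$. These constants never depend on the iteration index. We assume $n\ge p^{C_0}$ and choose $C_0$ last. It is taken so large that each factor $\ell^C$ below is at most $n^{1/100}$, and each negligible event has probability less than $1/n$.

For $h\in\mathbb R^n$, let $[h]=hh^T-|h|^2I/n\in E$. Take the following independent random objects:

- vectors $u_1,v_1,\dots,u_T,v_T$ with law $N(0,I/n)$;
- standard Gaussian elements $\gamma_1,\dots,\gamma_T$ of $E$;
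- a matrix $B$ whose $d$ columns are standard Gaussian elements of $E$.

For $1\le k\le T$, define

$$\alpha_k=[u_k]+[v_k],\quad \beta_k=[u_k]-[v_k],\quad \mu_k=\alpha_k+\beta_{k+1},\quad a_k=\mu_k+\eta\gamma_k,$$

where $\beta_{T+1}=0$. Let $A=[a_1,\dots,a_T]$, and set

$$X_0=\frac pnI+5T\beta_1,\qquad L=\operatorname{range}[A,B],\qquad \mathcal L=\mathbb RX_0+L. \tag{3.1}$$

We use standard Gaussian concentration and the usual bounds on singular values of Gaussian matrices [17]. We also use the following fact [9, Chapter 6]. For $x\ge1$, a polynomial of degree at most four in Gaussian variables is within $Cx^2$ standard deviations of its mean with probability at least $1-e^{-x}$. Outside a negligible event, the following hold.

**(B1)** The Gram matrix of the $2T$ matrices $[u_k],[v_k]$ is $I+\tilde O(n^{-1/2})$. Also $|u_k|^2,|v_k|^2=1+\tilde O(n^{-1/2})$ and $|\gamma_k|\le n$.

**(B2)** We have $|Bx|\ge\frac12\sqrt N|x|$ for all $x$. Also $|B^Ta|\le2\sqrt d\,|a|$ for all $a$ in the span of the matrices $[u_k],[v_k],a_k$.

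We fix the seed and give $u_1,v_1$ to the method. Minimizing first over the coefficient of $X_0$ turns each query on $\mathcal L$ into a query on $L$ with a positive definite Hessian on $E$. From now on, all queries are of this kind.

More generally, suppose that subspaces $Y\subset L$ and $S\subset L^\perp$ of $E$ are known, and let $Z=(Y+S)^\perp$ in $E$. Restrict the model to $Y\oplus Z$ and minimize over the $Y$-component. This gives the *reduced query* $(M,b)$ on $Z$, with $M$ positive definite. Its minimizer over $P_ZL$ is the $Z$-component of the original answer. Its residual is the $Z$-component of the original residual.

We call the query *trivial* if $b=0$. A query that is trivial with respect to the spans of the earlier answers and residuals can be answered without a solve. We replace every such query by a nontrivial one.

### 3.1. Important lemmas

The first lemma contains all that the lower bound requires of the inequalities.

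**LEMMA 3.1.** *If $X\in\Gamma$, then $|X|\le\operatorname{tr}X$ and $\lambda_{\min}(X)\ge-\operatorname{tr}X/(p-1)$.*

PROOF. The first inequality follows from $e_1\ge0$ and $e_2\ge0$. Let $\lambda_{\min}(X)=-a<0$. By convexity and symmetry, $\Gamma$ contains $\operatorname{diag}(-a,b,\dots,b)$, where $(n-1)b=\operatorname{tr}X+a$. For this matrix, $e_p\ge0$ gives $pa\le(n-p)b\le\operatorname{tr}X+a$. □

The following lemma describes one solve on a Gaussian subspace. Its bound does not depend on the Hessian.

**LEMMA 3.2.** *Let $\Omega$ have $k+1$ independent standard Gaussian columns in a Euclidean space $Z$, where $\dim Z>k+1$ and $|k-d|\le\sqrt d$. Let $(M,b)$ be a fixed query with $b\neq0$. Write its answer on $\operatorname{range}\Omega$ as $\rho\,\Omega\hat x$, with $\rho>0$ and $|\hat x|=1$. Put*

$$g=\Omega\hat x,\qquad s=b-\rho Mg,\qquad \sigma=\sqrt d\,s/|s|.$$

*(i) Given $(\hat x,g)$, the law of $\Omega$ is the Gaussian law conditioned on $\Omega\hat x=g$ and $\Omega^Ts=0$, reweighted by $\det(\Omega^TM\Omega)$.*

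*(ii) The vector $w=g-\sigma$ has density at most $C\sqrt d\,\varphi$.*

PROOF. Since $\langle g,s\rangle=0$, we have $\rho=\langle g,b\rangle/\langle g,Mg\rangle$. Thus $\rho$, $s$, and $\sigma$ are functions of $g$ on the half-space $\langle g,b\rangle>0$. Let

$$M'=M-\frac{Mgg^TM}{\langle g,Mg\rangle},$$

and let $M''$ be the compression of $M'$ to $\{g,s\}^\perp$. Differentiation shows that a variation $\dot g\perp s$ produces $\dot s=-\rho M'\dot g$.

The vector $\hat x$ is the only zero with $\rho>0$ of the tangent field $x\mapsto\Omega^Ts(\Omega x)$ on the unit sphere. Let $\Omega'$ be the restriction of $\Omega$ to $x^\perp$. Given $\Omega x=g$, the value of the field at $x$ is a centered Gaussian vector with covariance $|s|^2I_k$. At a zero, the derivative of the field is $-\rho\,\Omega'^TM'\Omega'$.

We apply the coarea formula to the two projections of the manifold of pairs $(x,\Omega)$ at which the field vanishes. This gives the Kac–Rice identity (cf. [3]): for measurable $f\ge0$,

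$$\mathbb Ef(\hat x,\Omega)=\int_{|x|=1}\int_{\langle g,b\rangle>0}\frac{\rho^k\varphi(g)}{(2\pi|s|^2)^{k/2}}\;\mathbb E\bigl[f(x,\Omega)\det(\Omega'^TM'\Omega')\bigm|\Omega x=g,\ \Omega^Ts=0\bigr]\,dg\,dx .$$

Since $\det(\Omega^TM\Omega)=\langle g,Mg\rangle\det(\Omega'^TM'\Omega')$, this proves (i).

By the Cauchy–Binet formula, the conditional mean of the determinant in the integral is $k!\,e_k(M'')$. Put $\lambda=\sqrt d\,\rho/|s|$. Inserting the area of the sphere, we find that $g$ has density

$$C_k\,d^{-k/2}\lambda^ke_k(M'')\,\varphi(g),\qquad C_k=2^{k/2+1}(k/2)!. \tag{3.2}$$

The map $g\mapsto w$ is injective. Indeed, let $g$ and $\tilde g$ give the same $w$. Then

$$\langle g,\tilde\sigma\rangle=\langle\tilde g,\sigma\rangle=\langle\sigma,\tilde\sigma\rangle-d\le0 .$$

On the other hand, $s-\tilde s=-M(\rho g-\tilde\rho\tilde g)$ implies $\rho\langle g,\tilde s\rangle+\tilde\rho\langle\tilde g,s\rangle\ge0$. Hence $\sigma=\tilde\sigma$, and so $g=\tilde g$.

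The derivative of this map fixes $g$, acts as $I+\lambda M''$ on $\{g,s\}^\perp$, and sends $s$ into $s+s^\perp$. Its determinant is therefore $\det(I+\lambda M'')\ge\lambda^ke_k(M'')$. Also $|w|^2=|g|^2+d$. By (3.2) and Stirling's formula, the density of $w$ is at most

$$C_k\,d^{-k/2}e^{d/2}\varphi(w)\le C\sqrt k\,e^{(k-d)^2/(2d)}\varphi(w).\qquad\square$$

To treat a sequence of solves, we need more notation. Let $Y_0\subset E$ be a fixed subspace of dimension at most $T$. Let $\Omega$ have between $d$ and $d+T$ columns in $E$, and let a deterministic method make at most $T$ queries on $Y_0+\operatorname{range}\Omega$.

Write the $i$th answer as an element of $Y_0+\Omega x^{(i)}$. Apply the Gram–Schmidt process to the vectors $x^{(i)}$ to obtain unit vectors $\hat x_i$. Apply it to the residuals to obtain orthogonal vectors $\sigma_i$, scaled to have norm $\sqrt d$. Put

$$w_i=\Omega\hat x_i-\sigma_i,\qquad Y_j=Y_0+\operatorname{span}\{\Omega\hat x_i\}_{i\le j},\qquad S_j=\operatorname{span}\{\sigma_i\}_{i\le j}.$$

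The *record* after $j$ solves is $(\hat x_i,\Omega\hat x_i)_{i\le j}$. It determines the first $j$ answers, because the $i$th answer minimizes its model over $Y_i$.

**LEMMA 3.3.** *Let $\Omega$ be standard Gaussian. Suppose that, almost surely, the $j$th query is nontrivial with respect to $(Y_{j-1},S_{j-1})$ for every $j$.*

*(i) Given the record after $j$ solves, the law of $\Omega$ is the Gaussian law conditioned on the recorded values $\Omega\hat x_i$ and on $\Omega^T\sigma_i=0$, $i\le j$, reweighted by*

$$\Phi_j(\Omega)=\prod_{i\le j}\det(\Omega^TH_i'\Omega).$$

*Here $H_i'$ is the Hessian that remains after the $i$th model is minimized over $Y_0$.*

*(ii) Given the record after $j-1$ solves, $w_j$ has density at most $n^{CT^2}(1+|w|^2)^T\varphi(w)$ on $S_{j-1}^\perp$.*

PROOF. We first consider $\Delta=\det(R^TMR)$, where $M$ is positive semidefinite and $R$ is standard Gaussian with $k$ columns. Suppose that $\mathbb E\Delta>0$. By Cauchy–Binet in an eigenbasis of $M$, the ratio $\Delta/\mathbb E\Delta$ is a convex combination of variables distributed as $\prod_{i\le k}(\chi_i^2/i)$, with independent factors. For integers $r\geq1$, we have $\mathbb E(\chi_i^2/i)^r\le e^{r^2/i}$. Also $\mathbb E\log(\chi_i^2/i)\ge-2/i$. The inequalities of Minkowski and Jensen give

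$$\|\Delta\|_{L^r}\le(ek)^r\,\mathbb E\Delta,\qquad \mathbb E\log\Delta\ge\log\mathbb E\Delta-2\log(ek). \tag{3.3}$$

Now assume (i) for $j-1$. Restrict $\Omega$ to $\{\hat x_1,\dots,\hat x_{j-1}\}^\perp$, and split it into its $Y_{j-1}$-component and its component $\Omega^\circ$ in $(Y_{j-1}+S_{j-1})^\perp$. Before reweighting, these are independent standard Gaussian matrices.

By block elimination, $\Phi_{j-1}$ is a constant multiple of $\prod_{i<j}\Delta_i$. Here $\Delta_i=\det(\Omega^{\circ T}M_i\Omega^\circ)$, and $M_i$ is the reduced Hessian of the $i$th query. The reduced answer to the $j$th query also depends only on $\Omega^\circ$. Hence the $Y_{j-1}$-component remains an independent Gaussian matrix, and Lemma 3.2(i) gives (i) for $j$.

The reweighting multiplies the density of $(\hat x,g)$ in Lemma 3.2 by

$$\frac{\mathbb E_*\bigl[\prod_{i\le j}\Delta_i\bigr]}{\mathbb E_*\Delta_j\cdot\mathbb E\prod_{i<j}\Delta_i}, \tag{3.4}$$

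where $\mathbb E_*$ is the Gaussian expectation conditioned on $\Omega^\circ\hat x=g$ and $\Omega^{\circ T}s=0$. Under $\mathbb E_*$, each $\Delta_i$ is again a constant multiple of a determinant covered by (3.3).

Moreover, $\mathbb E_*\Delta_i\le|g|^2\,\mathbb E\Delta_i$. Indeed, $\Delta_i$ is the squared norm of an affine function of the row $s^T\Omega^\circ$, so setting this row to zero does not increase its mean. Averaged over the other columns, $\Delta_i$ is a positive semidefinite quadratic form in $g$ with trace $\mathbb E\Delta_i$.

Apply Hölder's inequality to the numerator of (3.4) and Jensen's inequality to its last factor. By (3.3), the ratio is at most $n^{CT^2}|g|^{2(j-1)}$. Since $|g|\le|w_j|$, part (ii) follows from Lemma 3.2(ii). □

By (ii) and the Cauchy–Schwarz inequality, an event that is negligible for a standard Gaussian vector in $S_{j-1}^\perp$ is also negligible for $w_j$.

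We return to the subspace (3.1). Given the vectors $u_k,v_k$, the law of $[A/\eta,B]$ is equivalent to the standard Gaussian law. Under the latter, the coefficient vectors of the answers are linearly independent and have a rotation-invariant joint law. Hence their $B$-parts are almost surely linearly independent. The queries therefore remain nontrivial when any columns of $A$ are placed in $Y_0$.

From now on, $\hat x_i$ and $w_i$ refer to $Y_0=\operatorname{range}A$ and $\Omega=B$. We apply Lemma 3.3 conditionally on everything except $B$. Outside a negligible event,

$$\|w_i\|\lesssim\sqrt n,\qquad\langle w_i,w_l\rangle=N\delta_{il}+\tilde O(n)\qquad\text{for all }i,l. \tag{3.5}$$

There is a unique $\xi_i\in\mathbb R^T$ such that $A\xi_i+B\hat x_i$ lies in the span of the first $i$ answers. Its entries measure how strongly the links of the chain appear in the $i$th new direction. Let $\mathcal E_j$ be the event

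$$|\xi_{ik}|\le\Theta\qquad\text{for all }i\le j\text{ and }k>3i .$$

In the next two lemmas, we fix $j$ with $3j<T$ and put $m=3(j-1)$. The *early data* are $u_k,v_k$ for $k\le m+1$ and $\gamma_k$ for $k\le m$. The *late vectors* are $u_k,v_k$ for $k\ge m+2$. Let $\mathcal R$ be the record after $j-1$ solves for the different choice

$$Y_0=\operatorname{span}\{a_1,\dots,a_m\},\qquad\Omega=[a_{m+1}/\eta,\dots,a_T/\eta,\ B], \tag{3.6}$$

and let $Z=(Y_{j-1}+S_{j-1})^\perp$ for this choice. The following lemma shows that the late vectors are still hidden.

**LEMMA 3.4.** *Let $q\in Z$ and an operator $0\preceq D\preceq P_Z$ be functions of the early data and $\mathcal R$. Outside a negligible event, $\mathcal E_{j-1}$ implies that, for all distinct late vectors $h,h'$,*

$$\langle q,[h]\rangle\lesssim\frac{|q|}n,\qquad\langle[h],D[h']\rangle\lesssim\frac1n,\qquad\langle[h],D[h]\rangle=\frac{2\operatorname{tr}D}{n^2}+\tilde O(n^{-2/5}). \tag{3.7}$$

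PROOF. Fix the early data. For $i<j$, put

$$x_i=(\eta\xi_{i,m+1},\dots,\eta\xi_{iT},\hat x_i),\qquad \theta_i=\sum_{k>m}\xi_{ik}\mu_k,\qquad z_i=\Omega x_i-\sigma_i=w_i+\sum_{k>m}\xi_{ik}a_k .$$

The vectors $x_i$ and $z_i$ are determined by $\mathcal R$, and $z_i\perp Z$.

Let $\mathcal G$ be the event that the Gram estimate in (B1) holds and that, for $i,l<j$ and $k>m$,

$$|\xi_{ik}|\le\Theta,\qquad\|z_i\|\lesssim\sqrt n,\qquad\langle z_i,z_l\rangle=N\delta_{il}+\tilde O(n\Theta), \tag{3.8}$$

$$|\langle\sigma_i,\mu_k\rangle|\le n^{-10}. \tag{3.9}$$

This event depends only on $\mathcal R$ and the late vectors. Since $\sigma_i\perp a_k$, it follows from $\mathcal E_{j-1}$, (B1), and (3.5). So it suffices to show that the failure of (3.7) on $\mathcal G$ is negligible.

First, we bound a likelihood ratio. Given the late vectors, $\Omega$ is Gaussian with unit variances and mean $U=[\mu_{m+1}/\eta,\dots,\mu_T/\eta,0]$. Let $\mathbb E_0$ refer to the same experiment with mean zero. Let $\mathcal X=\operatorname{span}\{x_i\}$, and write

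$$U^\circ=(I-P_{S_{j-1}})\,U\,(I-P_{\mathcal X}).$$

By Lemma 3.3(i), the likelihood ratio of $\mathcal R$ is

$$\Lambda=\exp\Bigl(\langle\Omega,U-U^\circ\rangle-\tfrac12|U-U^\circ|^2\Bigr)\,\frac{\mathbb E_*\Phi_{j-1}(\Omega+U^\circ)}{\mathbb E_*\Phi_{j-1}(\Omega)}, \tag{3.10}$$

where $\mathbb E_*$ is the Gaussian expectation conditioned on the linear equations in that lemma.

The matrix $U^\circ$ has rank at most $T$. Hence $\Phi_{j-1}$, averaged over the free directions orthogonal to $U^\circ$, is a nonnegative polynomial $f$ of degree at most $2T^2$ in the remaining Gaussian coordinate. The Legendre expansion of $f$ gives

$$f(x)\le\bigl(C(1+|x|)\bigr)^{2T^2}\int_{-1}^1f .$$

On $\mathcal G$ we have $|U^\circ|\le n^{21}$, so the last quotient in (3.10) is at most $n^{CT^2}$.

Since $\Omega^T\sigma_i=0$, the exponent in (3.10) is at most $\langle\Omega,UP_{\mathcal X}\rangle-\frac12|UP_{\mathcal X}|^2$. On $\mathcal G$, the Gram matrix of the vectors $x_i$ is $I+O(n^{-30})$, and $Ux_i=\theta_i$. Using (3.9), the exponent is at most

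$$\sum_{i<j}\Bigl(\langle z_i,\theta_i\rangle-\tfrac12|\theta_i|^2\Bigr)+1 .$$

Write $\theta_i=\xi_{i,m+1}\alpha_{m+1}+\sum_hc_{ih}[h]$, where $h$ runs over the late vectors and $|c_{ih}|\le2\Theta$. The Gram estimate gives

$$|\theta_i|^2=\xi_{i,m+1}^2|\alpha_{m+1}|^2+\sum_hc_{ih}^2+\tilde O(\Theta^2n^{-1/2}).$$

Put $M_h=\sum_ic_{ih}z_i$ and $\hat\alpha=\alpha_{m+1}/|\alpha_{m+1}|$. We conclude that, on $\mathcal G$,

$$\Lambda\le n^{CT^2}K\prod_h\exp\Bigl(h^TM_hh-\tfrac12\sum_ic_{ih}^2\Bigr),\qquad K=\prod_{i<j}e^{\langle z_i,\hat\alpha\rangle^2/2}. \tag{3.11}$$

Second, we fix a record satisfying (3.8) and integrate over the late vectors. The matrix $M_h$ is traceless, $\|M_h\|\lesssim\Theta\sqrt n$, and $|M_h|^2=N\sum_ic_{ih}^2+\tilde O(n\Theta^3)$. Since $N/n^2=\frac12+O(1/n)$,

$$\log\mathbb E\,e^{h^TM_hh}=-\tfrac12\log\det(I-2M_h/n)=\tfrac12\sum_ic_{ih}^2+\tilde O(\Theta^3n^{-1/2}).$$

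Thus the product over $h$ in (3.11) is at most twice a probability density with respect to the law of the late vectors. Under this density they are independent centered Gaussian vectors with covariances

$$\Sigma_h=(nI-2M_h)^{-1}=\frac In+\frac{2M_h}{n^2}+R_h,\qquad|R_h|\lesssim\Theta^2n^{-3/2}.$$

We check (3.7) under this new law. Every $q\in Z$ is orthogonal to $I$ and to $M_h$. Hence $\langle q,[h]\rangle=h^Tqh$ has mean $\langle q,R_h\rangle$, which is at most $|q|/n$ in absolute value. Its standard deviation is at most $C|q|/n$. This gives the first estimate. The second follows by conditioning on $h'$ and taking $q=D[h']$.

For the third, write $h=(n\Sigma_h)^{1/2}h^\circ$ with $h^\circ\sim N(0,I/n)$. If $|h^\circ|\le2$, then $|[h]-[h^\circ]|\lesssim\Theta n^{-1/2}=n^{-2/5}$. The covariance of $[h^\circ]$ is $2/n^2$ times the identity of $E$. So $\langle[h^\circ],D[h^\circ]\rangle$ has mean $2\operatorname{tr}D/n^2$, and its variance is at most $C/n$ by the Gaussian Poincaré inequality. By the tail bound for polynomials, (3.7) fails under the new law with probability at most $e^{-\ell^3}$.

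Finally, we integrate over the record. Let $w_i'$ be the vectors of Lemma 3.3 for the choice (3.6). Under (3.8), the vectors $x_i$ are almost orthonormal, so $|w_i'-z_i|\le n^{-10}$ and $|w_i'|\le n$. By Lemma 3.3(ii), the conditional $\mathbb E_0$-mean of

$$e^{\langle w_i',\hat\alpha\rangle^2/2}\,\mathbf 1_{\{|w_i'|\le n\}},$$

given the preceding record, is at most $n^{CT^2}$. Here the exponential at most cancels the Gaussian density in one coordinate, which ranges over $[-n,n]$. Hence $\mathbb E_0[K\mathbf 1_{(3.8)}]\le n^{CT^3}$.

The probability that $\mathcal G$ holds and (3.7) fails is therefore at most $n^{CT^3}e^{-\ell^3}$, which is negligible. □

Now we prove that one solve advances along the chain by at most three links.

**LEMMA 3.5.** *The event $\mathcal E_{j-1}\setminus\mathcal E_j$ is negligible.*

PROOF. Let $(M,b)$ be the $j$th query, reduced to $Z$. Write $w=w_j$ and $\sigma=\sigma_j$. In this proof, let $\xi_k$ denote $\xi_{jk}$ for $m<k\le T$, and zero for other $k$.

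The reduced answer is a positive multiple of $P_Z(A\xi+w)+\sigma$, and the reduced residual is a positive multiple of $\sigma$. Solving for $\sigma$, we obtain, for some $\lambda>0$,

$$\sigma=q-Dw-DA\xi,\qquad D=D_\lambda=\lambda M(I+\lambda M)^{-1}. \tag{3.12}$$

Here $q$ is a multiple of $q_\lambda=(I+\lambda M)^{-1}b$, and $D$ is extended by zero on $Z^\perp$.

Put $\mu'_{m+1}=\beta_{m+2}$ and $\mu'_k=\mu_k$ for $k\ge m+2$. These matrices involve only late vectors. Let $P_\lambda$ be the projector on the span of $q_\lambda$, the $D_\lambda a_k$, and the $D_\lambda\mu_k'$. At the finitely many $\lambda$ where the dimension drops, define $P_\lambda$ by continuity. Its rank is at most $2T+1$.

Since $\lambda$ depends on the answer, we need estimates that are uniform in $\lambda$. The entries of $D_\lambda$, of $P_\lambda$, and of the projector on $q_\lambda$ are rational functions of $\lambda$. They have degree at most $n^C$ and are bounded by one, so their total variations are at most $n^C$. Each family therefore has an $n^{-10}$-net of size $n^C$.

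The nets for $D_\lambda$ and $q_\lambda$ depend only on the early data and $\mathcal R$. By Lemma 3.4, we may assume that (3.7) holds for all $\lambda$, with the operator $D_\lambda$ and the vectors $q_\lambda$ and $D_\lambda\alpha_{m+1}$. By Lemma 3.3(ii), applied conditionally on everything except $B$, we may also assume that

$$|w|\le n,\qquad|P_\lambda w|\lesssim1,\qquad\langle w,D_\lambda w\rangle=\operatorname{tr}D_\lambda+\tilde O(n)\qquad\text{for all }\lambda. \tag{3.13}$$

By (3.12), the vector $\sigma+Dw$ lies in the range of $P_\lambda$, and its norm is at most $2n$. Since $\langle\sigma,w\rangle=-d$,

$$d=\langle w,Dw\rangle-\langle\sigma+Dw,w\rangle=\operatorname{tr}D+\tilde O(n).$$

Hence $\delta:=2\operatorname{tr}D/n^2\ge1/(3p^4)$, whatever Hessian was chosen.

By (3.7), the matrix with entries $\langle\mu'_k,D\mu_l'\rangle$ has diagonal entries at least $\delta$. Its entries with $|k-l|\ge2$ are $\tilde O(1/n)$. Its entries with $|k-l|=1$ are $\tilde O(n^{-2/5})$, because the two terms equal to $\delta$ cancel in $\langle\beta_k,D\alpha_k\rangle$.

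Taking the inner product of (3.12) with $\mu'_k$, for $k>m$, gives

$$\sum_{l>m}\langle\mu_k',D\mu_l'\rangle\xi_l=\langle\mu_k',q\rangle-\langle D\mu_k',w\rangle-\langle\mu_k',\sigma\rangle-\xi_{m+1}\langle\mu_k',D\alpha_{m+1}\rangle-\eta\sum_{l>m}\xi_l\langle\mu'_k,D\gamma_l\rangle .$$

Let $r_k=\max_{l\ge k}|\xi_l|$. By (3.12), $|q|\lesssim n+r_{m+1}$. So every term on the right, except the third, is $\tilde O(1+r_{m+1}/n)$. The third is $O(n)$ for $k=m+1$. For $k\ge m+2$ it is at most $n^{-10}$ in absolute value, because $\sigma\perp a_k$. Therefore

$$|\xi_k|\lesssim1+\frac{r_{m+1}}n+n^{-2/5}\bigl(|\xi_{k-1}|+|\xi_{k+1}|\bigr)+n\,\mathbf 1_{\{k=m+1\}} .$$

Taking the maximum over $k$ gives $r_{m+1}\lesssim n$. Then $r_k\lesssim1+n^{-2/5}r_{k-1}$ for $k\ge m+2$, so that

$$r_{m+2}\lesssim n^{3/5},\qquad r_{m+3}\lesssim n^{1/5},\qquad r_{m+4}\lesssim1 .$$

In particular $r_{m+4}\le\Theta$. Since $m+4=3j+1$, the event $\mathcal E_j$ holds. □

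### 3.2. Complexity theorems

We can now prove the main result.

**THEOREM 3.6.** *There is an absolute constant $C_0$ with the following property. Let $p\ge2$ and $n\ge p^{C_0}$. Consider any method of the form of Algorithm 2.1 that makes at most $\sqrt p/15-2$ solves. Then there is a subspace $\mathcal L$ satisfying (A1) on which its output solves (2.1) with probability at most $2/n$. Moreover, $X_\star-\frac12I$ can be taken positive semidefinite.*

PROOF. Consider the random subspace (3.1). It contains the matrix

$$X_0+5T\sum_ka_k=\frac pnI+10T\sum_k[u_k]+5T\eta\sum_k\gamma_k .$$

This matrix has trace $p$. Under (B1), its least eigenvalue is at least $p/(2n)$, because $10T^2\le2p/5$. After scaling, it gives (A1) in the stated stronger form.

An output with nonpositive trace is not a solution. Otherwise, scale the output to a matrix $X$ of trace $p$, and add the query $(I,X-X_0)$. If $X\in\mathcal L$, then the answer to this query is $X-X_0$. The total number $t$ of queries satisfies $3t<T$. By Lemma 3.5, the event $\mathcal E_t$ holds outside a negligible event.

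Suppose that $\mathcal E_t$, (B1), and (B2) hold and that $X\in\mathcal L\cap\Gamma$. Since $X-X_0$ lies in the span of the answers,

$$X-X_0=\sum_{i\le t}\kappa_i(A\xi_i+B\hat x_i)=:A\zeta+Bx,\qquad|x|=|\kappa|,\qquad|\zeta_T|\le\sqrt T\,\Theta\,|x| .$$

By Lemma 3.1, $|A\zeta+Bx|\le|X|+|X_0|\le2p$. By (B1), $|A\zeta|\ge|\zeta|$. By (B2), $|\langle A\zeta,Bx\rangle|\le\frac12|A\zeta||Bx|$. It follows that

$$|\zeta|\le3p,\qquad|x|\le6p/\sqrt N,\qquad|\zeta_T|<1. \tag{3.14}$$

Put $\zeta_0=5T$. By (B1), for $1\le k\le T$,

$$\langle[v_k],X\rangle=\zeta_k-\zeta_{k-1}+\langle[v_k],Bx\rangle+\tilde O(n^{-1/2}).$$

By (B2) and (3.14), $|\langle[v_k],Bx\rangle|\le13/p$. By Lemma 3.1, the left side is at least $-2$. Hence $\zeta_k\ge\zeta_{k-1}-3$ for every $k$, and so $\zeta_T\ge2T$. This contradicts (3.14).

Thus, for every seed, the method succeeds on the random subspace with probability at most $1/n$. The stronger form of (A1) holds with probability at least $1/2$. Averaging over the seed gives the required subspace. □

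The matching upper bound is a direct application of the classical theory. We include it to show that no logarithmic factor is lost.

**THEOREM 3.7.** *Let $2\le p\le n$. A deterministic method of the form of Algorithm 2.1 solves every system (2.1) satisfying (A1) with at most $30\sqrt p$ solves.*

PROOF. Maximize $\tau$ over $(Y,\tau)\in\mathcal L\times\mathbb R$, subject to $Y-\tau I\in\Gamma$ and $\operatorname{tr}Y\le n$. By (A1), the optimal value is at least $1/2$. The function

$$f(Y,\tau)=-\log e_p(Y-\tau I)-p\log(n-\operatorname{tr}Y)$$

is a self-concordant barrier with parameter $\nu=2p$. Its Hessian is positive definite on $\mathbb S\times\mathbb R$, since $\Gamma$ contains no line. Eliminating $\tau$ turns each Newton system into one query.

Since $\nabla\log e_p(I)=(p/n)I$, the point $(0,-1)$ minimizes $f-t\tau$ for $t=p$. Starting there, repeatedly multiply $t$ by $1+1/(8\sqrt\nu)$ and take one Newton step. By the standard estimates [12, Chapter 4], the Newton decrement is at most $1/4$ before each step and at most $1/9$ after it. The objective error after the step is at most $2\nu/t$.

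After at most $30\sqrt p$ steps, $t>8p$, and hence $\tau>0$. Then $Y$ lies in the interior of $\Gamma$, and $Y/\operatorname{tr}Y$ solves (2.1). □

From Theorems 3.6 and 3.7, we conclude that, for $n\ge p^{C_0}$ and under (A1), the optimal number of solves has order $\sqrt p$ as $p\to\infty$. This holds both for deterministic methods and for randomized methods with any fixed positive probability of success.

## 4. Concluding remarks

We have shown that $p$ explicit inequalities defining a convex set can raise the cost of a linear system from one projected Hessian solve to order $\sqrt p$ solves. On the systems (2.1), no choice of weights, barrier, or random perturbation improves on path following by more than a constant factor in the worst case. In particular, the square-root dependence on the barrier parameter is optimal for hyperbolic feasibility problems in this model.

The result counts solves with one right-hand side. It does not restrict methods that inspect the coefficients of the equalities, and it does not bound the number of factorizations. It also requires $n$ to be a large power of $p$. Thus it does not give a $\sqrt p$ lower bound for randomized methods on $p$ linear inequalities, or on one semidefinite constraint of order $p$. Nor does it determine how the complexity grows as the margin in (A1) tends to zero.
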